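# A self-scaling splitting method with an interior-point iteration bound for structured monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured variational inequality with $m$ maximal monotone blocks, linear coupling constraints and $n$ variables in total. We assume only that it has a primal-dual solution of norm at most $R$. We give a Peaceman–Rachford type splitting method that reaches residual $\varepsilon$ in $O(\sqrt n\log(nR/\varepsilon))$ iterations. An iteration consists of one batch of polynomially many independent, strongly monotone block subproblems and one linear system. Each block adapts its own penalty matrix by fitting an affine model to its subproblem under Gaussian perturbations. With sampling, the bound holds with high probability; for blocks of bounded dimension, the method can be made deterministic. No smoothness, strong monotonicity or error bound is required of the problem. We also show that the same construction gives every strongly monotone Lipschitz problem a unique central path. The method is applied to the generalized split equality problem and to network resource allocation.

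*2020 Mathematics Subject Classification.* 65K15, 47H05, 90C25, 90C51.

*Key words and phrases.* Structured variational inequality, splitting method, self-adaptive penalty, central path, iteration complexity, split equality problem.

## 1. Introduction

For $i=1,\dots,m$, let $\mathcal X_i\subset\mathbb R^{n_i}$ be nonempty, closed and convex. Let $f_i:\mathcal X_i\to\mathbb R^{n_i}$ be continuous and monotone, and let $A_i\in\mathbb R^{l\times n_i}$. Put $n=\sum_i n_i$ and $A=(A_1,\dots,A_m)$. In multiplier form, the *structured variational inequality* (SVI) asks for $x_i\in\mathcal X_i$ and $\lambda\in\mathbb R^l$ such that

$$
\langle x_i'-x_i,\ f_i(x_i)-A_i^\top\lambda\rangle\ge0\quad\forall x_i'\in\mathcal X_i,\ \forall i,\qquad \sum_{i=1}^mA_ix_i=b. \tag{1.1}
$$

The sum $T_i$ of $f_i$ and the normal cone of $\mathcal X_i$ is maximal monotone [22]. Thus (1.1) is a special case of

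$$
A_i^\top\lambda\in T_i(x_i)\quad(i=1,\dots,m),\qquad Ax=b, \tag{1.2}
$$

with arbitrary maximal monotone operators $T_i$. We write $T=T_1\times\dots\times T_m$.

He and Xu [11] solve (1.1), for Lipschitz continuous $f_i$, by a parallel prediction step followed by a correction step. Each block has a scaling parameter $r_i$, selected by a test on that block's own data. They prove convergence but give no rate. Their method raises a basic question: how fast can a splitting method be if the blocks choose their scalings well?

Existing answers for splitting methods are limited. Under convexity or monotonicity alone, the known rates are sublinear; see, e.g., [10]. Linear rates require further regularity and depend on its constants. The theory of optimal metric selection [8], for example, assumes strong convexity and smoothness. Residual balancing [9] and spectral penalty rules [25] are effective in practice, but their analyses give no better order of convergence.

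Two other families of methods have complexity logarithmic in $1/\varepsilon$. Cutting-plane methods handle general monotone problems in about $n\log(1/\varepsilon)$ sequential steps [14, 19], and this is also the count in the recent resolvent-based method of [23]. For separable convex minimization, the total number of block queries can be made nearly linear in $n$ [5, 7].

Interior-point methods need only about $\sqrt n\log(1/\varepsilon)$ steps. For variational inequalities, however, this bound requires an affine operator [16], a scaled Lipschitz or barrier compatibility condition [1, 20], or an explicit conic representation [15]. In convex minimization, the universal barrier [20] removes such restrictions at the price of volume computations. One could apply that barrier to the Fitzpatrick function of a monotone operator, but evaluating this function is itself a nonconcave maximization problem.

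In this paper, we show that a splitting method attains the interior-point bound for arbitrary maximal monotone blocks. Suppose that (1.2) has a solution with $\|(x^*,A^\top\lambda^*)\|\le R$. Provided that certain Gaussian averages are computed to a fixed absolute accuracy, our iterates satisfy $Ax^k=b$ and

$$
\big\|x^k-(I+T)^{-1}(x^k+A^\top\lambda^k)\big\|\le 2000\,R\sqrt n\,\exp\Big(-\frac{k}{2\cdot10^5\sqrt n}\Big). \tag{1.3}
$$

The operators are accessed only through block subproblems $g\in T_i(x_i)+H_ix_i$ with $H_i+H_i^\top\succ0$. These are subproblems of the kind used by alternating direction methods, here with a matrix penalty. All subproblems of one iteration can be solved simultaneously.

To our knowledge, (1.3) is the first bound of this order for general maximal monotone blocks. For convex minimization, the order is known from the universal barrier, and the new point is that a splitting method achieves it. The bound counts iterations. Each iteration costs more than one of [11], and the total number of oracle calls exceeds that of cutting-plane methods.

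Several ingredients have precedents. Smoothing a projection by convolution appears in [3], and a rescaled smoothing method is polynomial for linear complementarity problems [24]. Gaussian smoothing is a standard tool in parallel convex optimization [2]. Vector approximate message passing and expectation consistent inference [6, 21] choose a penalty that cancels an averaged Jacobian, and their relation to splitting methods is known. Our analysis rests on the Gaussian Poincaré inequality with constant $1/2$ for functions orthogonal to affine functions, as used in [4]. The new observation is that this inequality makes the joint update of iterate and penalty a local contraction, with constants independent of the operator and the dimension.

Section 2 introduces the coordinates and the Gaussian estimates. Section 3 describes the method. Section 4 proves (1.3) and constructs the central path. Section 5 treats two applications, and Section 6 concludes.

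## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. After deleting redundant equations, we may assume that $A$ has full row rank. Except in Section 4.3, we assume that

$$
\text{(1.2) has a solution with }\ \|(x^*,A^\top\lambda^*)\|\le R,\quad R>0. \tag{2.1}
$$

### 2.1. Minty coordinates and frames

A point $z\in\mathbb R^{2n}$ will be described either by a primal-dual pair $(x,y)$ or by the orthogonal coordinates

$$
p=\frac{x+y}{\sqrt2},\qquad q=\frac{x-y}{\sqrt2}.
$$

Matrices on $\mathbb R^{2n}$ always act on $(p,q)$. With $J=\operatorname{diag}(I,-I)$, put

$$
Q(z)=\langle z,Jz\rangle=\|p\|^2-\|q\|^2=2\langle x,y\rangle .
$$

A set is monotone if $Q(z-z')\ge0$ for any two of its points. By Minty's theorem [18], the maximal monotone sets are exactly the sets $\{(p,S(p)):p\in\mathbb R^n\}$ with $S$ nonexpansive. From now on, $S=S_1\times\dots\times S_m$ is the map associated with the graph of $T$.

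Problem (1.2) asks for a point of this graph in the affine space

$$
\mathcal L=\{(x,y):Ax=b,\ y\in\operatorname{range}A^\top\}.
$$

This space has dimension $n$, and $Q(z-z')=0$ for $z,z'\in\mathcal L$. Hence $\mathcal L=\{(p,W(p)):p\in\mathbb R^n\}$ for an affine isometry $W$.

For $0\le\rho<1$, define the regularized graph $G_\rho=\{(p,\rho S(p)):p\in\mathbb R^n\}$. With $\mu=1-\rho^2$, we have

$$
Q(z-z')\ge\frac\mu2\|z-z'\|^2,\qquad z,z'\in G_\rho. \tag{2.2}
$$

By the contraction principle, $G_\rho\cap\mathcal L$ is a single point $z_\rho=(p_\rho,\rho S(p_\rho))$. Let $(p^*,q^*)$ be the solution in (2.1). Then

$$
\|p_\rho-p^*\|=\|\rho S(p_\rho)-S(p^*)\|\le\rho\|p_\rho-p^*\|+(1-\rho)\|q^*\|.
$$

It follows that $\|p_\rho-p^*\|\le R$ and

$$
\|S(p_\rho)\|\le2R. \tag{2.3}
$$

**Definition 2.1.** A *frame* is a triple $(z,\sigma,\Lambda)$ consisting of a center $z\in\mathbb R^{2n}$, a radius $\sigma>0$ and a matrix with $\Lambda^\top J\Lambda=J$. The point $z+\sigma\Lambda(\alpha,\beta)$ has *local coordinates* $(\alpha,\beta)$.

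Passing to local coordinates multiplies $Q$ on differences by a positive constant. Every maximal monotone set therefore has the form $\beta=\varphi(\alpha)$ with $\varphi:\mathbb R^n\to\mathbb R^n$ nonexpansive. We call $\varphi$ its *local map*.

Similarly, for every $\beta$, exactly one point of $\mathcal L$ has second local coordinate $\beta$. If the center lies in $\mathcal L$, this point satisfies $\|\alpha\|=\|\beta\|$.

For a square matrix $K$ with $\|K\|<1$, put

$$
B(K)=\begin{pmatrix}C&K^\top D\\ KC&D\end{pmatrix},\qquad C=(I-K^\top K)^{-1/2},\quad D=(I-KK^\top)^{-1/2}. \tag{2.4}
$$

Direct multiplication gives $B(K)^\top JB(K)=J$. Replacing $\Lambda$ by $\Lambda B(K)$ makes the subspace $\beta=K\alpha$ the new first coordinate space.

### 2.2. Gaussian estimates

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and write $\|\varphi\|_\gamma^2=\mathbb E\|\varphi(\xi)\|^2$. The *moments* of a square integrable map $\varphi$ are

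$$
v=\mathbb E\,\varphi(\xi),\qquad K=\mathbb E\,[\varphi(\xi)\xi^\top].
$$

Its orthogonal projection onto the affine maps is $\Pi\varphi(\xi)=v+K\xi$. We set $\varphi^\perp=\varphi-\Pi\varphi$ and define the seminorm

$$
\delta(\varphi)=\Big(\tfrac32\|v\|^2+\|K\|_F^2\Big)^{1/2}=\Big(\|\Pi\varphi\|_\gamma^2+\tfrac12\|v\|^2\Big)^{1/2}.
$$

Thus $\|\Pi\varphi\|_\gamma\le\delta(\varphi)\le\sqrt{3/2}\,\|\varphi\|_\gamma$. A frame is *balanced* for a maximal monotone set if its local map has $\delta(\varphi)=0$. It is *nearly balanced* if $\delta(\varphi)\le10^{-2}$.

**Lemma 2.2.** *Let $\varphi:\mathbb R^n\to\mathbb R^n$ be nonexpansive, with moments $v,K$. Then $K=\mathbb E\nabla\varphi(\xi)$, and the following hold.*

a) *For every matrix $E$ with $n$ columns, $\|E\varphi^\perp\|_\gamma\le\|E\|_F/\sqrt2$.*

b) *If $\|u\|\le1/2$, then $\|\mathbb E\varphi(\xi+u)-v-Ku\|\le0.6\|u\|^2$.*

c) *If $\delta(\varphi)\le10^{-2}$, then $\|\varphi(\alpha)\|^2\le\|\alpha\|^2-\frac12\|\alpha\|+3n$ for all $\alpha$.*

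*Proof.* The formula for $K$ is Gaussian integration by parts.

For a unit vector $e$, expand $g=\langle e,\varphi\rangle$ into Hermite components $g_j$ of degree $j$. Then

$$
\sum_j j\,\mathbb Eg_j^2=\mathbb E\|\nabla g\|^2\le1.
$$

Hence $\mathbb E\langle e,\varphi^\perp\rangle^2=\sum_{j\ge2}\mathbb Eg_j^2\le1/2$. Applying this to the rows of $E$ proves a).

Next, $\mathbb E\varphi(\xi+u)=\mathbb E[\varphi L]$, where $L=\exp(\langle u,\xi\rangle-\|u\|^2/2)$. We have $L=1+\langle u,\xi\rangle+L^\perp$ and, for $\|u\|\le1/2$,

$$
\mathbb E(L^\perp)^2=\exp(\|u\|^2)-1-\|u\|^2\le0.55\|u\|^4 .
$$

The vector in b) equals $\mathbb E[\varphi^\perp L^\perp]$. By a) and the Cauchy–Schwarz inequality, its component along any unit vector is at most $\sqrt{0.275}\,\|u\|^2$. This proves b).

For c), write $\alpha=re$ with $r\ge0$ and $\|e\|=1$. Part b) gives $\|\mathbb E\varphi(\xi+e/2)\|\le1/4$. By nonexpansiveness,

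$$
\|\varphi(\alpha)\|\le\tfrac14+\mathbb E\|\alpha-e/2-\xi\|\le\tfrac14+\sqrt{(r-\tfrac12)^2+n}.
$$

Squaring, and bounding the square root in the cross term by $r+\frac12+\sqrt n$, we obtain

$$
\|\varphi(\alpha)\|^2\le r^2-\tfrac r2+n+\tfrac12\sqrt n+\tfrac9{16}\le r^2-\tfrac r2+3n.\qquad\square
$$

## 3. The algorithm

The method maintains a nearly balanced frame for $G_\rho$, centered in $\mathcal L$, while $\rho\uparrow1$ and $\sigma\downarrow0$. The matrix $\Lambda$ acts on each pair $(p_i,q_i)$ separately, through a $2n_i\times2n_i$ matrix $\Lambda_i$. The local map therefore splits as $\varphi=\varphi_1\times\dots\times\varphi_m$, and its moment $K$ is block diagonal.

The matrix $\Lambda_i$ encodes the penalty of block $i$. Indeed, $Q$ is positive definite on $\Lambda_i(\mathbb R^{n_i}\times\{0\})$. In the coordinates $(x_i,y_i)$, this subspace is therefore

$$
\{(e,M_ie):e\in\mathbb R^{n_i}\},\qquad M_i+M_i^\top\succ0. \tag{3.1}
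$$

**(Initialization).** Set

$$
\tau=\frac{10^{-5}}{\sqrt n},\qquad t_k=400^2\,n\,(1-\tau)^k,
$$

$$
\rho_k=\frac1{\sqrt{1+t_k}},\qquad \mu_k=1-\rho_k^2,\qquad \sigma_k=R\sqrt{\frac{\mu_k}n}.
$$

Take $\lambda^0=(AA^\top)^{-1}b$, $x^0=A^\top\lambda^0$ and $\Lambda^0=I$. At every iteration, $z^k\in\mathcal L$ is the point with $(x,y)=(x^k,A^\top\lambda^k)$.

**(Prediction step).** Let $\varphi$ be the local map of $G_{\rho_k}$ in the frame $(z^k,\sigma_k,\Lambda^k)$. Simultaneously for all blocks, compute estimates $\widehat v_i,\widehat K_i$ of the moments $v_i,K_i$ of $\varphi_i$ such that

$$
\sum_{i=1}^m\Big(\|\widehat v_i-v_i\|^2+\|\widehat K_i-K_i\|_F^2\Big)\le10^{-8}. \tag{3.2}
$$

Let $(\widetilde x_i,\widetilde y_i)$ be the primal-dual coordinates of $z_i^k+\sigma_k\Lambda_i^k(0,\widehat v_i)$.

**(Correction step).** With $M_i$ obtained from $\Lambda_i^k$ by (3.1), solve

$$
\Big(\sum_{i=1}^mA_iM_i^{-1}A_i^\top\Big)\lambda^{k+1}=b-\sum_{i=1}^mA_i\big(\widetilde x_i-M_i^{-1}\widetilde y_i\big). \tag{3.3a}
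$$

Then update each block by

$$
x_i^{k+1}=\widetilde x_i+M_i^{-1}\big(A_i^\top\lambda^{k+1}-\widetilde y_i\big),\qquad \Lambda_i^{k+1}=\Lambda_i^kB(\widehat K_i). \tag{3.3b}
$$

The matrix in (3.3a) has a positive definite symmetric part, so it is nonsingular. Section 4 shows that $\|\widehat K_i\|\le0.0101$, so (3.3b) is well defined. By construction, $z^{k+1}$ is the point of $\mathcal L$ whose second local coordinate is $\widehat v$.

**Remark 3.1.** Evaluating $\varphi_i(\alpha)$ takes one block subproblem. We must intersect the $i$-th factor of $G_\rho$ with the affine space $z_i+\sigma\Lambda_i(\{\alpha\}\times\mathbb R^{n_i})$. Apply the map $(p,q)\mapsto(p,q/\rho)$ to both sets. The first becomes the graph of $T_i$.

The form $Q$ remains negative definite on the directions of the second set. That set therefore has an equation $y_i=g-H_ix_i$, where $H_i+H_i^\top\succ0$ and $g$ is affine in $\alpha$. Both $H_i$ and $g$ are obtained by linear algebra. The intersection is found by solving

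$$
g\in T_i(x_i)+H_ix_i. \tag{3.4}
$$

For (1.1), this is the strongly monotone variational inequality on $\mathcal X_i$ with operator $f_i(x_i)+H_ix_i-g$.

**Remark 3.2.** If we fix $\rho=1$ and $\Lambda=I$ and replace $\widehat v$ by $\varphi(0)$, the iteration becomes $p^{k+1}=W^{-1}(S(p^k))$. This is the Peaceman–Rachford method [17]. Our method averages its prediction and adapts its penalties. For a scalar block, $M_i$ is a positive number $r_i$, and the penalty update is

$$
r_i\leftarrow r_i\,\frac{1-\widehat K_i}{1+\widehat K_i}.
$$

**Remark 3.3.** Subproblem (3.4) can be reduced to ordinary resolvents. The affine space in Remark 3.1 has an equation $p=a+Zq$ with $\|Z\|<1$. We therefore seek the fixed point of the $\rho$-contraction $p\mapsto a+\rho ZS_i(p)$. Each evaluation of this map requires one value of $(I+T_i)^{-1}$. The method of [13] approximates such a fixed point with a number of evaluations linear in $n_i$, up to logarithmic factors. These inner steps are sequential, but involve no other block.

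## 4. Convergence analysis

### 4.1. The iteration bound

We first show that, for a fixed graph and radius, one step improves the balance of the frame.

**Lemma 4.1.** *Let $(z,\sigma,\Lambda)$, with $z\in\mathcal L$, be nearly balanced for a maximal monotone set. Let $\varphi$ be the local map, with moments $v,K$. Suppose that*

$$
\|\widehat v-v\|^2+\|\widehat K-K\|_F^2\le\eta^2,\qquad 0\le\eta\le10^{-4}.
$$

*Let $z^+\in\mathcal L$ have local coordinates $(u,\widehat v)$. Then the local map $\psi$ of the same set in the frame $(z^+,\sigma,\Lambda B(\widehat K))$ satisfies*

$$
\delta(\psi)\le0.91\,\delta(\varphi)+4\eta .
$$

*Proof.* Write $\delta=\delta(\varphi)$, $\delta^+=\delta(\psi)$ and $d=\delta+\eta\le0.0101$. Then

$$
\|u\|=\|\widehat v\|\le\|v\|+\eta\le d,\qquad \|\widehat K\|_F\le d.
$$

Let $C,D$ be the matrices in (2.4) for $\widehat K$. The singular value decomposition gives

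$$
\|C-I\|_F\le d^2,\qquad\|D-I\|_F\le d^2,\qquad\|D^{-1}\|\le1.
$$

The point with new coordinates $(\xi,\psi(\xi))$ belongs to the set. In the old coordinates, this means that

$$
\widehat v+\widehat KC\xi+D\psi(\xi)=\varphi\big(u+C\xi+\widehat K^\top D\psi(\xi)\big). \tag{4.1}
$$

The argument on the right equals $\xi+u+g+e$, where

$$
g=K^\top\psi^\perp,\qquad e=(C-I)\xi+(\widehat K^\top D-K^\top)\psi^\perp+\widehat K^\top D\,\Pi\psi .
$$

We have $\mathbb Eg=0$. Lemma 2.2 a), applied to the nonexpansive map $\psi$, yields

$$
\|g\|_\gamma\le\frac{\|K\|_F}{\sqrt2},\qquad
\|e\|_\gamma\le d^2+\frac{\eta+d^3}{\sqrt2}+(d+d^3)\delta^+. \tag{4.2}
$$

Put $w=\varphi(\xi+u+g)-\varphi(\xi)$. Since $\varphi=v+K\xi+\varphi^\perp$, equation (4.1) becomes $D\psi=w+\varphi^\perp+r$, with

$$
r=\big[\varphi(\xi+u+g+e)-\varphi(\xi+u+g)\big]+(v-\widehat v)+(K-\widehat K)\xi-\widehat K(C-I)\xi .
$$

Thus $\|r\|_\gamma\le\|e\|_\gamma+\eta+d^3$. Because $\delta(\varphi^\perp)=0$ and $\|D^{-1}\|\le1$, we obtain

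$$
\delta^+\le\delta(D\psi)\le\delta(w)+\sqrt{3/2}\,\big(\|e\|_\gamma+\eta+d^3\big). \tag{4.3}
$$

It remains to estimate $w$. Nonexpansiveness and $\mathbb Eg=0$ give

$$
\|\Pi w\|_\gamma^2\le\|u+g\|_\gamma^2\le\|u\|^2+\tfrac12\|K\|_F^2 .
$$

For the mean, we insert $\varphi(\xi+u)$ and use Lemma 2.2 b):

$$
\|\mathbb Ew\|\le\|g\|_\gamma+\|Ku\|+0.6\|u\|^2\le\frac{\|K\|_F}{\sqrt2}+1.6d^2 .
$$

These two estimates and the Euclidean triangle inequality imply

$$
\delta(w)\le\Big(\|v\|^2+\tfrac34\|K\|_F^2\Big)^{1/2}+\eta+1.14d^2
\le\frac{\sqrt3}2\delta+\eta+1.14d^2 .
$$

Substituting this and (4.2) into (4.3), we find

$$
\begin{aligned}
\delta^+&\le0.867\delta+\eta+1.14d^2+1.225\big(d^2+1.71(\eta+d^3)+(d+d^3)\delta^+\big)\\
&\le0.892\,\delta+3.12\,\eta+0.013\,\delta^+ .
\end{aligned}
$$

The last step uses $d=\delta+\eta\le0.0101$. Rearranging proves the lemma. $\square$

The next lemma controls small changes of the graph or of the frame.

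**Lemma 4.2.** *Let $\varphi,\psi$ be nonexpansive. Suppose that the map $\omega\mapsto\omega+E\omega+h$ sends the graph of $\psi$ into the graph of $\varphi$, and that $\|E\|_F+\|h\|\le\theta$. Then*

$$
\delta(\psi)\le\delta(\varphi)+\sqrt3\,\theta\,\big(1+\delta(\psi)\big).
$$

*Proof.* Write $e=(e_1,e_2)=E(\xi,\psi(\xi))+h$. Then $\psi(\xi)+e_2=\varphi(\xi+e_1)$, so $\|\psi-\varphi\|_\gamma\le\sqrt2\|e\|_\gamma$.

Split $E=(E_1,E_2)$ into column blocks. Orthogonality and Lemma 2.2 a) give $\|E_1\xi+E_2\psi^\perp\|_\gamma\le\|E\|_F$. Also $\|E_2\Pi\psi\|_\gamma\le\|E\|_F\,\delta(\psi)$. Hence $\|e\|_\gamma\le\theta(1+\delta(\psi))$. The claim follows from $\delta(\psi)\le\delta(\varphi)+\sqrt{3/2}\,\|\psi-\varphi\|_\gamma$. $\square$

We now bound a nearly balanced frame in the original coordinates.

**Lemma 4.3.** *Let $0<\rho<1$, $\mu=1-\rho^2$ and $\sigma=R\sqrt{\mu/n}$. Let $(z,\sigma,\Lambda)$ be nearly balanced for $G_\rho$, with $z=(p,q)\in\mathcal L$. Then*

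$$
\|\Lambda\|^2=\|\Lambda^{-1}\|^2\le\frac6\mu,\qquad\|z-z_\rho\|\le2R,\qquad\|q\|\le4R, \tag{4.4}
$$

*and*

$$
\|\rho S(p)-q\|\le R\sqrt{3\mu}. \tag{4.5}
$$

*Proof.* Let $\varphi$ be the local map, with moments $v,K$. Consider

$$
\Psi(\alpha,\beta)=\|\alpha\|^2-\|\beta\|^2-\frac\mu2\|\Lambda(\alpha,\beta)\|^2 .
$$

By (2.2), $\Psi(\alpha,\nabla\varphi(\xi)\alpha)\ge0$ wherever $\varphi$ is differentiable. Since $\Psi$ is concave in $\beta$, Jensen's inequality gives $\Psi(\alpha,K\alpha)\ge0$. Writing $\Lambda=(U,V)$ in column blocks, we conclude that

$$
\|U+VK\|\le\sqrt{2/\mu}.
$$

The identities $U^\top JU=I$ and $UU^\top-VV^\top=J$ imply

$$
\|U\|\ge1,\qquad\|V\|\le\sqrt2\|U\|,\qquad\|\Lambda\|^2\le2\|U\|^2+1.
$$

As $\|K\|\le10^{-2}$, it follows that $\|U\|^2\le2.1/\mu$ and $\|\Lambda\|^2\le6/\mu$. Moreover, $\Lambda^{-1}=J\Lambda^\top J$ has the same norm as $\Lambda$.

Let $(\alpha,\beta)$ be the local coordinates of $z_\rho$. Then $\beta=\varphi(\alpha)$ and $\|\beta\|=\|\alpha\|$, so Lemma 2.2 c) gives $\|\beta\|\le6n$. The random point $\zeta=z+\sigma\Lambda(\xi,\varphi(\xi))$ lies in $G_\rho$. By (2.2),

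$$
\begin{aligned}
\frac\mu2\,\mathbb E\|\zeta-z_\rho\|^2
&\le\sigma^2\big(\mathbb E\|\xi-\alpha\|^2-\mathbb E\|\varphi(\xi)-\beta\|^2\big)\\
&\le\sigma^2\big(n+\|\alpha\|^2-\|v-\beta\|^2\big)\\
&\le\sigma^2\big(n+2\|v\|\|\beta\|\big)\le1.12R^2\mu .
\end{aligned}
$$

Hence $\|\mathbb E\zeta-z_\rho\|\le1.5R$. In addition, $\|\mathbb E\zeta-z\|\le\sigma\|\Lambda\|\|v\|\le0.03R$. Thus $\|z-z_\rho\|\le2R$, and (2.3) gives $\|q\|\le4R$.

Finally, Lemma 2.2 c) shows that $Q(z'-z)\ge-3n\sigma^2$ for every $z'\in G_\rho$. Taking $z'=(p,\rho S(p))$ proves (4.5). $\square$

We can now prove the main result.

**Theorem 4.4.** *Let $T_1,\dots,T_m$ be maximal monotone, and assume (2.1). Suppose that (3.2) holds in the first $k$ iterations. Then these iterations are well defined, $Ax^k=b$, and $\widehat x^k=(I+T)^{-1}(x^k+A^\top\lambda^k)$ satisfies*

$$
\|x^k-\widehat x^k\|\le2000\,R\sqrt n\,\exp\Big(-\frac k{2\cdot10^5\sqrt n}\Big).
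$$

*In particular, for $0<\varepsilon\le R/2$, after $k=O(\sqrt n\log(nR/\varepsilon))$ such iterations,*

$$
\operatorname{dist}\big(A^\top\lambda^k,T(\widehat x^k)\big)\le\varepsilon,\qquad
\operatorname{dist}\big(\widehat x^k,\{x:Ax=b\}\big)\le\varepsilon .
$$

*If (3.2) always holds, then $\{(x^k,\lambda^k)\}$ is bounded and all its cluster points solve (1.2).*

*Proof.* We show by induction that $(z^k,\sigma_k,\Lambda^k)$ is nearly balanced for $G_{\rho_k}$.

The initial center is $(p_0,0)$, where $p_0$ denotes $p_\rho$ at $\rho=0$. The initial local map is $\varphi(\xi)=\rho_0S(p_0+\sigma_0\xi)/\sigma_0$. It is $\rho_0$-Lipschitz, so $\|K\|_F\le\rho_0\sqrt n$. By (2.3),

$$
\|v\|\le\rho_0\big(2R/\sigma_0+\sqrt n\big)\le3.01\rho_0\sqrt n .
$$

Hence $\delta(\varphi)\le4\rho_0\sqrt n\le10^{-2}$.

Suppose that the claim holds at iteration $k$. Write $z=z^{k+1}$ and $\Lambda=\Lambda^{k+1}$. By Lemma 4.1, the local map $\varphi$ of $G_{\rho_k}$ in $(z,\sigma_k,\Lambda)$ satisfies $\delta(\varphi)\le0.0095$. In particular, Lemma 4.3 applies to this frame.

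Let $\psi$ be the local map of $G_{\rho_{k+1}}$ in $(z,\sigma_{k+1},\Lambda)$. The parameter schedule gives

$$
\kappa:=1-\frac{\rho_k}{\rho_{k+1}}=1-\sqrt{1-\tau\mu_k}\le\tau\mu_k,
$$

$$
s:=\frac{\sigma_{k+1}}{\sigma_k}=\sqrt{\frac{1-\tau}{1-\tau\mu_k}}\in[1-\tau,1].
$$

Let $P(p,q)=(0,q)$. The map $I-\kappa P$ sends $G_{\rho_{k+1}}$ onto $G_{\rho_k}$. In the two systems of local coordinates, it is $\omega\mapsto\omega+E\omega+h$, where

$$
E=(s-1)I-\kappa s\,\Lambda^{-1}P\Lambda,\qquad h=-\frac\kappa{\sigma_k}\Lambda^{-1}Pz .
$$

Using (4.4), we obtain

$$
\|E\|_F+\|h\|\le\tau\sqrt{2n}+6\tau\sqrt n+4\sqrt6\,\tau\sqrt n\le1.8\cdot10^{-4}.
$$

Lemma 4.2 now gives $\delta(\psi)\le0.0095+0.00032\,(1+\delta(\psi))$. Thus $\delta(\psi)\le10^{-2}$, which completes the induction.

Write $z^k=(p,q)$. The resolvent defining $\widehat x^k$ produces the graph point $(p,S(p))$. By Lemma 4.3 and $1-\rho_k\le\sqrt{\mu_k}$,

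$$
\sqrt2\,\|x^k-\widehat x^k\|=\|S(p)-q\|
\le\frac{R\sqrt{3\mu_k}+4R(1-\rho_k)}{\rho_k}\le6R\sqrt{t_k}.
$$

Since $\sqrt{t_k}\le400\sqrt n\exp(-\tau k/2)$, the stated rate follows. The two distance estimates follow from

$$
Ax^k=b,\qquad A^\top\lambda^k+x^k-\widehat x^k\in T(\widehat x^k).
$$

The points $z_\rho$ are bounded, so $\{z^k\}$ is bounded by (4.4). Since $A$ has full row rank, $\{\lambda^k\}$ is bounded too. By continuity of the resolvent, every cluster point solves (1.2). $\square$

The numerical constants have not been optimized.

### 4.2. The cost of the prediction step

**Proposition 4.5.** *Assume (2.1), and fix an iteration count $k\ge1$ and a number $\nu\in(0,1/2)$.*

a) *With probability at least $1-\nu$, condition (3.2) can be met in all $k$ iterations using $O(n\,n_i\log(mk/\nu))$ subproblems (3.4) for block $i$ per iteration.*

b) *It can be met deterministically using at most $(c\,n\log(2n))^{n_i/2}$ such subproblems, where $c$ is an absolute constant.*

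*In both cases, all subproblems of an iteration are specified before any of them is solved.*

*Proof.* It suffices to estimate the moments of block $i$ with error at most $\eta_i=10^{-4}\sqrt{n_i/n}$. In this proof, $\xi$ is standard Gaussian in $\mathbb R^{n_i}$.

a) Condition on a history in which (3.2) has held so far. Then $\|v_i\|\le10^{-2}$. Nonexpansiveness gives $\|\varphi_i(\xi)-v_i\|^2\le\|\xi\|^2+n_i$. Therefore

$$
\mathbb E\big[\|\varphi_i(\xi)\|^2(1+\|\xi\|^2)\big]
\le2\,\mathbb E\big[(\|\xi\|^2+n_i)(1+\|\xi\|^2)\big]\le12n_i^2 .
$$

By Chebyshev's inequality, an average of $O(n\,n_i)$ independent samples of $\varphi_i(\xi)(1,\xi^\top)$ is within $\eta_i/3$ of $(v_i,K_i)$ with probability at least $3/4$.

Form $O(\log(mk/\nu))$ independent averages, and return one that is within $2\eta_i/3$ of more than half of them. By Hoeffding's inequality, with probability at least $1-\nu/(mk)$, more than half of the averages have error at most $\eta_i/3$. In that event, the required choice exists and has error at most $\eta_i$. A union bound over blocks and iterations proves a).

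b) Let $\pi$ round each coordinate to a grid of mesh $10^{-4}/\sqrt n$ in $[-L,L]$. For a suitable $L=O(\sqrt{\log(2n)})$, the Gaussian tail bound gives $\|\xi-\pi(\xi)\|_\gamma\le\eta_i$. Hence $\|\Pi(\varphi_i\circ\pi)-\Pi\varphi_i\|_\gamma\le\eta_i$. The moments of $\varphi_i\circ\pi$ are fixed weighted sums of the values of $\varphi_i$ on the grid. $\square$

For convex minimization, the subproblems are ordinary proximal problems.

**Proposition 4.6.** *Suppose that $T_i$ is the subdifferential of a closed proper convex function. Replace each $\widehat K_i$ by its symmetric part. This does not increase the error in (3.2), and all matrices $M_i$ and $H_i$ are then symmetric positive definite.*

*Proof.* Consider the form

$$
\varpi(z,z')=\langle p,q'\rangle-\langle q,p'\rangle=\langle y,x'\rangle-\langle x,y'\rangle .
$$

The proximal map is a gradient, so $\nabla S_i$ is symmetric almost everywhere. Thus $\varpi$ vanishes on almost every tangent space of the graph of $\rho S_i$.

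Suppose that $\Lambda_i$ preserves $\varpi$, as it does initially. The parameters $p$ and $\alpha$ of this graph are related by a bi-Lipschitz bijection. Hence $\nabla\varphi_i$ is symmetric almost everywhere, and so is $K_i$. Symmetrizing $\widehat K_i$ therefore cannot increase its error.

For symmetric $K$, the matrices $C=D$ in (2.4) commute with $K$, and $B(K)$ preserves $\varpi$. By induction, every $\Lambda_i^k$ preserves $\varpi$. Scaling $q$ only multiplies $\varpi$ by a constant. Thus $\varpi$ vanishes on the subspaces $\{(e,M_ie)\}$ and $\{(e,-H_ie)\}$, which proves symmetry. $\square$

### 4.3. The central path

Consider the normal cone of $\mathbb R_+$, for which $S(p)=|p|$. The frame with center $(p,q)=(0,\sigma\sqrt{2/\pi})$, radius $\sigma$ and $\Lambda=I$ is balanced. So are its images under $(x,y)\mapsto(cx,y/c)$ for $c>0$. Their centers form the curve

$$
x\cdot(-y)=\sigma^2/\pi,\qquad x>0.
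$$

This is the perturbed complementarity condition of linear programming. Balanced frames thus extend the central path to other monotone operators.

To compare two frames, we use the hyperbolic CS decomposition [12]. Every matrix preserving $Q$ can be written as

$$
\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix}
\begin{pmatrix}\cosh\Theta&\sinh\Theta\\ \sinh\Theta&\cosh\Theta\end{pmatrix}
\begin{pmatrix}O_3&0\\0&O_4\end{pmatrix},
$$

where the $O_j$ are orthogonal and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$. For the matrix $\Lambda^{-1}\Lambda'$, we call the $\theta_j$ the *angles* between the two frames.

**Theorem 4.7.** a) *Any two balanced frames $(z,\sigma,\Lambda)$ and $(z',\sigma',\Lambda')$ for the same maximal monotone set satisfy*

$$
\sigma\sigma'\sum_{j=1}^n(\cosh\theta_j-1)\le Q(z-z')+n(\sigma-\sigma')^2 . \tag{4.6}
$$

b) *Let $T:\mathbb R^n\to\mathbb R^n$ be strongly monotone and Lipschitz continuous. For every $\sigma>0$, exactly one point $z(\sigma)\in\mathcal L$ is the center of a balanced frame of radius $\sigma$ for the graph of $T$. Its distance to that graph is at most $\sqrt{3n}\,\sigma$.*

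*Proof.* a) Orthogonal changes of $\alpha$ and of $\beta$ preserve balance. We may therefore assume that $\Lambda^{-1}\Lambda'$ is the middle factor in the decomposition. Put $\Gamma=\cosh\Theta$, and let $\varphi,\psi$ be the two local maps. Both are orthogonal to all affine maps.

The points $z+\sigma\Lambda(\xi,\varphi(\xi))$ and $z'+\sigma'\Lambda'(\xi,\psi(\xi))$ lie in the monotone set. Taking the expectation of $Q$ on their difference gives

$$
\begin{aligned}
0\le{}&Q(z-z')+\sigma^2(n-\|\varphi\|_\gamma^2)+\sigma'^2(n-\|\psi\|_\gamma^2)
-2\sigma\sigma'\big(\operatorname{tr}\Gamma-\mathbb E\langle\varphi,\Gamma\psi\rangle\big)\\
={}&Q(z-z')+n(\sigma-\sigma')^2-\|\sigma\varphi-\sigma'\psi\|_\gamma^2\\
&-2\sigma\sigma'\big(\operatorname{tr}(\Gamma-I)-\mathbb E\langle\varphi,(\Gamma-I)\psi\rangle\big).
\end{aligned}
$$

Apply Lemma 2.2 a) with $E=(\Gamma-I)^{1/2}$ to both maps. The Cauchy–Schwarz inequality then gives $\mathbb E\langle\varphi,(\Gamma-I)\psi\rangle\le\frac12\operatorname{tr}(\Gamma-I)$. This proves (4.6).

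b) We first prove uniqueness. For two such frames, the right side of (4.6) vanishes, so we may assume that $\Lambda=\Lambda'$. Let $(u,v)$ be the local coordinates of the second center in the first frame. Then $\|u\|=\|v\|$, and balance of the second frame gives $v=\mathbb E\varphi(\xi+u)$.

The function $t\mapsto\mathbb E\varphi(\xi+tu)$ is $\|u\|$-Lipschitz, and it is $O(t^2)$ at zero by Lemma 2.2 b). Thus $u\ne0$ would imply $\|v\|<\|u\|$. The centers therefore coincide.

For existence, note that $S$ is a strict contraction. Choose $k$ such that $\bar S=S/\rho_k$ is nonexpansive, and run the method on $\bar S$ with exact moments. The induction in Theorem 4.4 uses (2.1) only through (2.3), and only for $\rho\le\rho_k$. For the map $\bar S$, we have $\|p_\rho-p_0\|=\rho\|\bar S(p_\rho)\|$, so

$$
\|\bar S(p_\rho)\|\le\frac{\|\bar S(p_0)\|}{1-\rho}.
$$

Hence (2.3) holds in the required range if $R$ is large. Take $R$ also large enough that $\sigma_k\ge\sigma$. After $k$ iterations, we have a nearly balanced frame of radius $\sigma_k$ for the graph of $T$.

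Now keep this graph fixed. Alternate the step of Lemma 4.1 with reductions of the radius by factors in $[1-\tau,1]$. Lemma 4.2 preserves near balance, and we reach radius $\sigma$ in finitely many steps.

Finally, repeat the step of Lemma 4.1 with $\eta=0$ and fixed radius. The values $\delta_j$ decrease geometrically. At step $j$, the matrix is multiplied by $I+O(\delta_j)$, and the center moves by $O(\delta_j)$ in local coordinates. The frames therefore converge to a frame centered in $\mathcal L$. It is balanced by Lemma 4.2. The distance estimate follows from Lemma 2.2 c), exactly as (4.5) did. $\square$

On the central path, $Q(z-z')=0$. Thus (4.6) shows that changing $\sigma$ by a factor $1-O(1/\sqrt n)$ gives $\sum_j\theta_j^2=O(1)$, regardless of the condition number of $T$. This is the stability that underlies short-step methods in linear programming.

## 5. Applications

We consider the two applications studied in [11]. In both, the prediction step is assumed to satisfy (3.2), as provided by Proposition 4.5, and $0<\varepsilon\le R/2$.

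### 5.1. Generalized split equality problem

This problem asks for $x_i\in\mathcal X_i$ with $\sum_iA_ix_i=b$. Take $T_i$ to be the normal cone of $\mathcal X_i$. Every feasible point solves (1.2) with $\lambda=0$. By Proposition 4.6, subproblem (3.4) is the projection of $H_i^{-1}g$ onto $\mathcal X_i$ in the $H_i$-norm. Since $\widehat x_i^k\in\mathcal X_i$, Theorem 4.4 gives the following result.

**Corollary 5.1.** *Let the sets $\mathcal X_i$ be closed and convex, and suppose that the problem has a solution of norm at most $R$. After $O(\sqrt n\log(nR/\varepsilon))$ rounds of simultaneous weighted projections, the method returns a point with*

$$
\sum_{i=1}^mA_ix_i=b,\qquad\sum_{i=1}^m\operatorname{dist}(x_i,\mathcal X_i)^2\le\varepsilon^2 .
$$

The sets may have empty interior, and their product may meet the affine constraint tangentially. For two intersecting closed convex sets in $\mathbb R^d$, the count is $O(\sqrt d\log(dR/\varepsilon))$, independently of the angle between them.

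### 5.2. Network resource allocation problem

Consider maximizing $\sum_iU_i(x)$ over $\bigcap_i\mathcal X_i\subset\mathbb R^d$, where the utilities $U_i:\mathbb R^d\to\mathbb R$ are concave and possibly nondifferentiable. Introduce local copies with $x_1=\dots=x_m$. Let $T_i$ be the subdifferential of the sum of $-U_i$ and the indicator function of $\mathcal X_i$.

The dual constraint is $\sum_iy_i=0$, so the correction step reduces to the $d\times d$ system

$$
\Big(\sum_{i=1}^mM_i\Big)x=\sum_{i=1}^m(M_i\widetilde x_i-\widetilde y_i).
$$

On a ring network, one pass accumulates the two sums and a second distributes $x$. Applying Theorem 4.4 with $n=md$ gives the following result.

**Corollary 5.2.** *Suppose that there are $x^*$ and $y_i^*\in T_i(x^*)$ with $\sum_iy_i^*=0$ and $m\|x^*\|^2+\sum_i\|y_i^*\|^2\le R^2$. After $O(\sqrt{md}\log(mdR/\varepsilon))$ iterations, the method returns $x$, $\widehat x_i\in\mathcal X_i$ and $\widehat y_i\in T_i(\widehat x_i)$ such that*

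$$
\sum_{i=1}^m\|\widehat x_i-x\|^2\le\varepsilon^2,\qquad\Big\|\sum_{i=1}^m\widehat y_i\Big\|\le\sqrt m\,\varepsilon .
$$

## 6. Conclusions

When a primal-dual solution exists, local adaptation of matrix penalties gives a splitting method the iteration bound of interior-point methods, for arbitrary maximal monotone blocks. The method replaces a barrier by an affine fit to each block's subproblem under Gaussian perturbations. The price is a batch of subproblems per block and a changing linear system.

The proved constants are large, and we have not tested the method numerically. It remains open whether long steps can be justified, and whether $n$ can be replaced by the number of coupling constraints for arbitrarily many blocks.
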